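# A short proof of a 9/17 − ε bound for maximum triangle packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a simple randomized local search finds, in a complete graph with $3n$ vertices and nonnegative edge weights, a triangle packing of expected weight at least $\frac{9}{17}(1-\varepsilon)$ times the optimum. For $0<\varepsilon\le\frac12$ it runs in $O(n^3\log\frac1\varepsilon)$ time. This gives a short, self-contained proof of the theorem of Hassin and Rubinstein that the ratio $\frac{43}{83}-\varepsilon$ is attainable in cubic time. It also recovers the ratio $\frac{89}{169}$ that they announced before their erratum. The same argument applies to packing 2-edge paths.

*Keywords:* Analysis of algorithms; Maximum triangle packing; 2-edge paths; Local search

## 1. Introduction

Let $G=(V,E)$ be a complete graph on $3n$ vertices, with a weight $w(e)\ge0$ on each edge. The weight of a subgraph, or of a family of disjoint subgraphs, is the sum of its edge weights. A *triangle packing* is a family of $n$ vertex-disjoint triangles, and the MAXIMUM TRIANGLE PACKING PROBLEM asks for a heaviest one. Replacing triangles by paths with two edges (*2-paths*) gives the MAXIMUM 2-PATH PACKING PROBLEM. In running times, an arithmetic operation, a comparison and a uniform random choice each count as one step.

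Hassin and Rubinstein [8] were the first to pass the ratio $\frac12$ for triangle packing. Their theorem, as corrected in [9], gives expected ratio $\frac{43}{83}(1-\varepsilon)$ in $O(n^3)$ time for every fixed $\varepsilon>0$. For 2-paths they obtain $\frac{35}{67}-\varepsilon$.

We prove both approximation results by a different algorithm, with the larger ratio $\frac9{17}(1-\varepsilon)$ and the same time bound. The proof rests on one observation. A triangle that loses a single vertex leaves an edge behind, and two thirds of the weight of such edges can always be reused. The ratio follows from this by summing one inequality over the triangles of the current solution.

## 2. Related literature

The algorithm of [8] computes a maximum cycle cover and derives three packings from it. One comes from cutting the cycles and one from dynamic programming. The third combines random edge deletion with a maximum matching, and its analysis goes through the possible deletion patterns case by case. Chen, Tanahashi and Wang [6] refined this scheme to a ratio of about $0.523$, and van Zuylen [15] derandomized their algorithm. For 2-paths, Bar-Noy et al. [3] obtained $\frac7{12}$ by matching techniques, and Zhao and Xiao [17] improved on that.

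Both problems are instances of WEIGHTED 3-SET PACKING. For that problem, Arkin and Hassin [1] showed that local search on the weights, with exchanges of bounded size, approaches the ratio $\frac12$ and does no better. Neuwohner [11] passed $\frac12$ by extending Berman's search on squared weights [4]. Thiery and Ward [13] reached $1/1.786$, and Thiery [12] approached $1/\sqrt3$. In recent preprints, Tong and Xu [14] obtain $1/1.6908$, and Wang, Yu and Yu [16] obtain $\frac23-\varepsilon$. The last algorithm takes time $N^{4^{O(1/\varepsilon)}}$ on $N$ sets, up to a polynomial factor. Thus $\frac9{17}$ is not the best ratio known. Our contribution is the brevity of the proof, which uses no cycle cover, matching algorithm or modified objective, and retains the cubic running time.

Several ingredients come from earlier work. Inserting up to three sets that meet one set of the current solution is the claw exchange of [2,4,5]. The closest analyses are those of [1,2], which give $\frac37$ for exchanges of this size. Our calculation also gives $\frac37$ if the leftover edges are thrown away. Completing the heaviest leftover edges to triangles is a step of Algorithm A1 in [8], where half of them are kept. Duh and Fürer [7] combine local changes to 3-sets with a repair of the smaller sets, for set cover. The branching in Lemma 3 is the usual construction of a representative family, which goes back to Monien [10].

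Section 3 treats triangles, and Section 4 treats 2-paths.

## 3. Maximum weighted triangle packing

Let $opt$ be the maximum weight of a triangle packing. We assume $n\ge2$, since the case $n=1$ is trivial. In set operations we identify a triangle with its vertex set.

Let $\mathcal P$ be a triangle packing. For a vertex $v$ of a triangle $C\in\mathcal P$, let $C-v$ be the edge of $C$ opposite to $v$. The *price* of $v$ is

$$p(v)=w(C)-\tfrac23\,w(C-v)\ \ge 0 .$$

We write $p(X)=\sum_{v\in X}p(v)$. Each edge of $C$ misses exactly one vertex of $C$, so

$$\sum_{v\in C}w(C-v)=w(C),\qquad\text{and hence}\qquad p(C)=\tfrac73\,w(C). \tag{1}$$

The *surplus* of a triangle $T$ of $G$ is $s(T)=w(T)-p(T)$.

An *exchange at* $A\in\mathcal P$ is a family $\mathcal B$ of vertex-disjoint triangles of $G$, each of which meets $A$. It has at most three members and may be empty. Its *value* is

$$\sum_{T\in\mathcal B}s(T)+\begin{cases}\frac43\,w(A)&\text{if $\mathcal B$ covers all three vertices of $A$,}\\ 0&\text{otherwise.}\end{cases}$$

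Let $g(A)$ be the largest value of an exchange at $A$. The empty exchange shows that $g(A)\ge0$.

Algorithm *LS* (Fig. 1) repeatedly picks a random triangle of the current packing and performs a best exchange at it, using Procedure *Insert* (Fig. 2). Prices always refer to the current packing.

> ***LS***
> **input** A weighted complete graph on $3n$ vertices, and $0<\varepsilon\le\frac12$.
> **returns** A triangle packing.
> **begin**
> $\quad\mathcal P:=$ any triangle packing.
> $\quad$**repeat** $\lceil n\ln\frac1\varepsilon\rceil$ **times**
> $\qquad$Choose $A\in\mathcal P$ uniformly at random.
> $\qquad\mathcal B:=$ an exchange at $A$ of value $g(A)$.
> $\qquad\mathcal P:=\mathit{Insert}(\mathcal P,\mathcal B)$.
> $\quad$**return** $\mathcal P$.
> **end** *LS*

Fig. 1. Algorithm *LS*.

> ***Insert***
> **input** A triangle packing $\mathcal P$ and an exchange $\mathcal B$.
> **returns** A triangle packing.
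> **begin**
> $\quad X:=$ the set of vertices covered by $\mathcal B$.
> $\quad M:=\{C-v:\ C\in\mathcal P,\ C\cap X=\{v\}\}$.
> $\quad$Remove from $\mathcal P$ the triangles that meet $X$, and add those of $\mathcal B$.
> $\quad m:=n-|\mathcal P|$.
> $\quad$Split the $3m$ uncovered vertices into $m$ triangles, so that the $\min\{m,|M|\}$ heaviest edges of $M$ lie in distinct triangles. Add these triangles to $\mathcal P$.
> $\quad$**return** $\mathcal P$.
> **end** *Insert*

Fig. 2. Procedure *Insert*.

**Lemma 1.** *Inserting an exchange $\mathcal B$ at $A$ increases the weight of the packing by at least the value of $\mathcal B$.*

**Proof.** The edges of $M$ are disjoint and lie on the $3m$ uncovered vertices. Hence the split in *Insert* exists, and $2|M|\le3m$. The procedure therefore reuses at least $\frac23|M|$ of these edges. As it takes the heaviest ones, it recovers weight at least $\frac23w(M)$.

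Charge each removed triangle $C$ its weight, less $\frac23w(C-v)$ if $C\cap X=\{v\}$. The gain in weight is at least $w(\mathcal B)$ minus the total charge.

The charge of $C$ is at most $p(C\cap X)$. If $C\cap X=\{v\}$, the charge equals $p(v)$. If $C\cap X$ contains two vertices $u$ and $v$, the charge is $w(C)$, while (1) gives $p(u)+p(v)\ge2w(C)-\frac23w(C)\ge w(C)$. Moreover, if $\mathcal B$ covers $A$, the charge of $A$ is $w(A)=p(A)-\frac43w(A)$.

So the gain is at least $w(\mathcal B)-p(X)$, and at least $w(\mathcal B)-p(X)+\frac43w(A)$ if $\mathcal B$ covers $A$. This is the value of $\mathcal B$. □

**Lemma 2.** *Every triangle packing $\mathcal P$ satisfies* $\displaystyle\sum_{A\in\mathcal P}g(A)\ge opt-\tfrac{17}{9}\,w(\mathcal P)$.

**Proof.** Fix an optimal packing, and let $O_v$ be its triangle through the vertex $v$. For $A=\{x,y,z\}\in\mathcal P$, consider the list $O_x,O_y,O_z$. Its distinct members form an exchange that covers $A$. Each repeated entry is by itself an exchange at $A$, of value at least its surplus. This makes at most three exchanges, and $g(A)\ge0$, so adding their values gives

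$$3g(A)\ \ge\ s(O_x)+s(O_y)+s(O_z)+\tfrac43\,w(A).$$

Sum over $A\in\mathcal P$. Every optimal triangle appears three times, once for each of its vertices. By (1), the surpluses of the optimal triangles add up to $opt-p(V)=opt-\frac73w(\mathcal P)$. Therefore

$$3\sum_{A\in\mathcal P}g(A)\ \ge\ 3\,opt-7\,w(\mathcal P)+\tfrac43\,w(\mathcal P)\ =\ 3\,opt-\tfrac{17}{3}\,w(\mathcal P).\qquad□$$

**Theorem 1.** *For $0<\varepsilon\le\frac12$, Algorithm LS returns a triangle packing of expected weight at least $\frac9{17}(1-\varepsilon)\,opt$.*

**Proof.** Let $W_i$ be the expected weight after $i$ rounds. Since $A$ is chosen uniformly, Lemmas 1 and 2 give $W_{i+1}\ge W_i+\frac1n\left(opt-\frac{17}9W_i\right)$. Equivalently,

$$\tfrac9{17}\,opt-W_{i+1}\ \le\ \left(1-\tfrac{17}{9n}\right)\left(\tfrac9{17}\,opt-W_i\right).$$

We have $0<1-\frac{17}{9n}\le e^{-1/n}$ and $W_0\ge0$. After $t\ge n\ln\frac1\varepsilon$ rounds, it follows that $\frac9{17}opt-W_t\le\varepsilon\cdot\frac9{17}opt$. □

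It remains to bound the running time. Computing the prices and running *Insert* take $O(n)$ time per round. Trying all exchanges at $A$ would already give a polynomial algorithm, but a constant number of candidate triangles is enough.

**Lemma 3.** *An exchange at $A$ of value $g(A)$ can be found in $O(n^2)$ time.*

**Proof.** Let $\emptyset\ne U\subseteq A$ and $Z\subseteq V\setminus A$. To *process* $(U,Z)$, scan the $O(n^2)$ triangles that meet $A$ exactly in $U$, and find one of maximum surplus among those that avoid $Z$. If there is none, stop. Otherwise call it $T(U,Z)$ and record it as a candidate. If $|Z|<4$, then also process $(U,Z\cup\{v\})$ for each of the at most two vertices $v\in T(U,Z)\setminus A$.

Start from the seven pairs $(U,\emptyset)$. At most $7\cdot31$ pairs are processed, so we can find the best exchange made of candidates in $O(n^2)$ time in total.

To see that its value is $g(A)$, take any exchange $\mathcal B$ at $A$ and any $T\in\mathcal B$. Let $U=T\cap A$, and let $Y$ be the set of vertices outside $A$ on the other triangles of $\mathcal B$. Then $|Y|\le4$. Among the processed pairs $(U,Z)$ with $Z\subseteq Y$, choose one with $|Z|$ largest.

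Since $T$ avoids $Z$, the candidate $T'=T(U,Z)$ exists and $s(T')\ge s(T)$. If $T'$ contained some $v\in Y$, then $v\notin Z$ and $|Z|<4$. The pair $(U,Z\cup\{v\})$ would then have been processed, contrary to the choice of $Z$. Thus replacing $T$ by $T'$ gives an exchange that covers the same vertices of $A$ and has no smaller value. Do this for each member of $\mathcal B$ in turn. □

Algorithm *LS* therefore runs in $O(n^3\log\frac1\varepsilon)$ time. With $\varepsilon=\frac1{200}$ the time is $O(n^3)$, and the expected ratio is at least

$$\tfrac{1791}{3400}>\tfrac{89}{169}>\tfrac{43}{83}.$$

This proves the approximation theorem of [8,9], with either constant and with no loss of $\varepsilon$.

The random choice serves only to save time. If each round takes a triangle $A$ that maximizes $g(A)$, the same proof gives a deterministic ratio of $\frac9{17}(1-\varepsilon)$ in $O(n^4\log\frac1\varepsilon)$ time.

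## 4. 2-path packing

Since $G$ is complete and the weights are nonnegative, some optimal 2-path packing has $n$ paths. Replace "triangle" by "2-path" throughout Section 3. The subgraph $C-v$ is now an edge if $v$ is an end of $C$, and it has no edges if $v$ is the middle vertex. In *Insert*, the set $M$ consists of those $C-v$ that are edges, and each reused edge is extended to a 2-path.

Each edge of $C$ still misses exactly one vertex of $C$, so (1) holds. There are still $O(n^2)$ 2-paths that meet a given $A$. The proofs of Lemmas 1–3 and Theorem 1 then apply unchanged. For $0<\varepsilon\le\frac12$, we obtain a 2-path packing of expected weight at least $\frac9{17}(1-\varepsilon)$ times the optimum in $O(n^3\log\frac1\varepsilon)$ time. Taking $\varepsilon=\frac1{200}$ exceeds the ratio $\frac{35}{67}$ of [8].

## References

[1] E.M. Arkin, R. Hassin, On local search for weighted $k$-set packing, Math. Oper. Res. 23 (1998) 640–648.

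[2] V. Bafna, B. Narayanan, R. Ravi, Nonoverlapping local alignments (weighted independent sets of axis-parallel rectangles), Discrete Appl. Math. 71 (1996) 41–53.

[3] A. Bar-Noy, D. Peleg, G. Rabanca, I. Vigan, Improved approximation algorithms for weighted 2-path partitions, Discrete Appl. Math. 239 (2018) 15–37.

[4] P. Berman, A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs, Nordic J. Comput. 7 (2000) 178–184.

[5] B. Chandra, M.M. Halldórsson, Greedy local improvement and weighted set packing approximation, J. Algorithms 39 (2001) 223–240.

[6] Z.-Z. Chen, R. Tanahashi, L. Wang, An improved randomized approximation algorithm for maximum triangle packing, Discrete Appl. Math. 157 (2009) 1640–1646; erratum, 158 (2010) 1045–1047.

[7] R. Duh, M. Fürer, Approximation of $k$-set cover by semi-local optimization, in: Proc. 29th STOC, 1997, pp. 256–264.

[8] R. Hassin, S. Rubinstein, An approximation algorithm for maximum triangle packing, Discrete Appl. Math. 154 (2006) 971–979.

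[9] R. Hassin, S. Rubinstein, Erratum to "An approximation algorithm for maximum triangle packing", Discrete Appl. Math. 154 (2006) 2620.

[10] B. Monien, How to find long paths efficiently, Ann. Discrete Math. 25 (1985) 239–254.

[11] M. Neuwohner, An improved approximation algorithm for the maximum weight independent set problem in $d$-claw free graphs, in: Proc. 38th STACS, 2021.

[12] T. Thiery, Approximation Algorithms for Independence Systems, Ph.D. Thesis, Queen Mary University of London, 2023.

[13] T. Thiery, J. Ward, An improved approximation for maximum weighted $k$-set packing, in: Proc. SODA, 2023; arXiv:2301.07537.

[14] W. Tong, Y. Xu, Breaking the $\sqrt3$ barrier for maximum weighted 3-set packing, arXiv:2610.10036, 2026.

[15] A. van Zuylen, Deterministic approximation algorithms for the maximum traveling salesman and maximum triangle packing problems, Discrete Appl. Math. 161 (2013) 2142–2157.

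[16] C. Wang, D. Yu, W. Yu, A $(3/2+\varepsilon)$-approximation for weighted 3-set packing, arXiv:2611.28541, 2026.

[17] J. Zhao, M. Xiao, An improved approximation algorithm for maximum weight 3-path packing, arXiv:2512.14457, 2025.
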